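# When does trimmed linear clustering recover orthogonal groups exactly?

Claude

*Autonomous unpublished manuscript*

**Summary.** Trimmed linear clustering fits $k$ affine subspaces of dimension $d$ to the best fitting fraction $1-\alpha$ of a distribution on $\mathbb R^p$. Methods that assign each point to one group are usually biased when the groups overlap. We ask when this one is exactly right, however strong the noise. Take $k\ge2$ mutually orthogonal subspaces through a common centre, and a density that depends only on the distance to the centre and, in a strictly decreasing way, on the distance to the nearest subspace. Suppose that $d\ge5$, or $d=4$ and $k\ge3$, or $d=3$ and $k\ge6$, and that $p$ exceeds a bound depending only on $k$ and $d$. We prove that these subspaces are then the unique population solution, for every such density and every $\alpha\in(0,1)$, without moment conditions. If $d\le2$, or $d=3$ and $k\le5$, this statement is false for every $\alpha$ and every $p>kd$. The only pair left open is $k=2$, $d=4$.

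**Keywords:** Trimming, Affine Subspaces, Fisher Consistency, Uniqueness, Spherical Distributions, Gaussian Correlation Inequality.

## 1. Introduction

García-Escudero et al. (2009) combined clustering around affine subspaces with impartial trimming. They showed that sample solutions converge to the population solution whenever the latter is unique. For $k=1$, uniqueness holds at unimodal elliptical distributions with an eigenvalue gap (Croux et al. 2017). They note the difficulty of extending this to $k>1$. They also warn that classification likelihood methods are generally inconsistent for the parameters of the groups (Bryant and Williamson 1978). In the same direction, Lerman and Zhang (2011) showed that untrimmed least squares fails to recover generic linear subspaces in the presence of outliers.

Groups lying along subspaces that cross always overlap near the crossing. Can the method nevertheless be exactly right for them, at every noise level and every trimming level? Mutually orthogonal groups are the natural candidates, because symmetry makes the true subspaces a stationary point. The issue is whether they are the global minimum.

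We show that the answer depends on the dimension of the groups. For lines and planes the method can pull apart subspaces that in truth meet. From dimension five on, in a large enough ambient space, it never does. The main step is an inequality that holds on each sphere around the centre and at each truncation level. This is what makes the result independent of the trimming level and of the tails.

For subspaces through the centre, the inequality is in the tradition of Šidák (1967) and Das Gupta et al. (1972), who treated symmetric slabs. Affine subspaces lead to non-symmetric convex sets. For these we build on the Gaussian correlation inequality of Royen (2014) and on its centred versions (Nakamura and Tsuji 2025, Milman et al. 2026). We take from Mulgund (2026) the idea of centring by exponential tilts, and the self-convolution argument of Lemma 1. Tilting is used in a related way by Al-Ghattas and Gamarnik (2026). Those results concern Gaussian measure, and they do not decide whether moving a subspace off the centre pays.

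## 2. Population problem

Let $H=\{h_1,\dots,h_k\}$ be a set of $d$-dimensional affine subspaces of $\mathbb R^p$, with $k\ge2$ and $d\ge1$. Write $d(x,H)$ for the distance from $x$ to their union, and $D_H(x)=d(x,H)^2$.

Let $P$ be absolutely continuous and $0<\alpha<1$. The trimmed variation $V_\alpha(H)$ is the conditional mean of $D_H$ on a set $\{D_H\le\rho_H\}$ of probability $1-\alpha$. The population problem is to minimize it over $H$. Splitting an expectation over this set and its complement gives

$$(1-\alpha)V_\alpha(H)=\max_{\rho\ge0}\{E\min(D_H,\rho)-\alpha\rho\},\tag{1}$$

with the maximum attained at $\rho_H$. When $P$ has finite second moments we also allow $\alpha=0$, with $V_0(H)=ED_H$ and $\rho_H=\infty$.

Throughout, $H^*=\{h_1^*,\dots,h_k^*\}$ consists of mutually orthogonal linear subspaces, and $D_*=D_{H^*}$. We say that $P$ is *grouped around* $H^*$ if it has a density

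$$g\big(|x|,\,d(x,H^*)\big),$$

with $g$ nonincreasing in its second argument. Every spherical density qualifies. We say that $P$ is *sharply grouped* if, in addition, for all $R$ in a set of positive measure, $g(R,\cdot)$ is constant on no interval $(0,\delta)$.

Call the pair $(k,d)$

- *supercritical* if $d\ge5$, or $d=4$ and $k\ge3$, or $d=3$ and $k\ge6$;
- *subcritical* if $d\le2$, or $d=3$ and $k\le5$.

Let $\sigma_R$ be the uniform distribution on the sphere of radius $R$ around the origin.

**Proposition 1.** *The inequality*

$$\int\min(D_H,\rho)\,d\sigma_R\ \ge\ \int\min(D_*,\rho)\,d\sigma_R\qquad\text{for all }R,\rho>0\tag{2}$$

*holds in each of the following cases:*

*(a) the subspaces in $H$ are linear and $p\ge(k+1)d+2$;*

*(b) $H$ is arbitrary, $(k,d)$ is supercritical and $p\ge p_0$, where $p_0$ depends only on $k$ and $d$.*

**Theorem 1.** *Let $(k,d)$ be supercritical, $p\ge p_0(k,d)$ and $0\le\alpha<1$, with finite second moments if $\alpha=0$. If $P$ is grouped around $H^*$, then $H^*$ minimizes $V_\alpha$. If $P$ is sharply grouped, it is the only minimizer.*

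*If only linear subspaces compete, the same conclusions hold for all $k$ and $d$ and all $p\ge(k+1)d+2$.*

**Theorem 2.** *Let $(k,d)$ be subcritical, $p>kd$ and $0\le\alpha<1$. There is a distribution with finite second moments, sharply grouped around $H^*$, for which $H^*$ does not minimize $V_\alpha$.*

The threshold has a simple origin. Take a standard normal $P$ and $d\ge3$. Move two of the true subspaces a distance $\varepsilon$ in opposite directions, orthogonally to all of them. To second order, $V_0$ changes by

$$\frac{2\varepsilon^2}{k(k-1)}\big\{k(d-2)E(1/m_*)-1\big\},$$

where $m_*$ is the largest of $k$ independent $\chi^2_d$ variables. The bracket is positive for supercritical pairs, negative for subcritical ones, and zero for $(k,d)=(2,4)$. Theorems 1 and 2 say that, for large $p$ and a nonzero bracket, this local test at one distribution decides the global problem for the whole model.

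## 3. Sample problem and consistency

Theorem 2 of García-Escudero et al. (2009) states that, for $0<\alpha<1$ and an absolutely continuous $P$ with a unique population solution, the solutions computed from i.i.d. samples converge to it in probability. Theorem 1 supplies the uniqueness and identifies the limit.

**Corollary 1.** *Let $(k,d)$ be supercritical, $p\ge p_0(k,d)$ and $0<\alpha<1$. If $P$ is sharply grouped around $H^*$, the optimal sample subspaces converge in probability to $H^*$.*

## 4. Examples

### 4.1. Overlapping elliptical groups

Let $\Sigma_j=\sigma^2I+\lambda\Pi_j^*$, where $\Pi_j^*$ projects onto $h_j^*$ and $\sigma,\lambda>0$. For a strictly decreasing elliptical generator $f_0$, take the density proportional to $\max_jf_0(x'\Sigma_j^{-1}x)$. This is the form that appears in a classification likelihood. Since

$$x'\Sigma_j^{-1}x=\{|x|^2+\lambda\sigma^{-2}d(x,h_j^*)^2\}/(\sigma^2+\lambda),$$

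it is sharply grouped. Normal, Student and Cauchy groups are included, and $\lambda/\sigma^2$ may be arbitrarily small.

### 4.2. Background noise

A sharply grouped distribution remains so when it is mixed with any proportion less than one of a spherical density. Corollary 1 therefore applies even when this proportion exceeds $\alpha$.

### 4.3. Normal mixtures

The average of the densities in Section 4.1 is generally outside our model. For it we have a more limited result.

**Proposition 2.** *Let $P=k^{-1}\sum_jN(0,\Sigma_j)$, with any $k$, $d$, $p\ge kd$ and $\sigma,\lambda>0$. Then $H^*$ is the only minimizer of $V_0$ among sets of $k$ linear subspaces.*

## 5. Discussion

For $p\ge(k+1)d+2$, the failure in Theorem 2 is caused entirely by the intercepts. Indeed, by the last part of Theorem 1, it disappears when the subspaces are required to contain the centre. When lines or planes are known to share a given point, imposing this can thus remove an asymptotic bias.

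Three questions remain open. Our bound $p_0$ comes from a compactness argument, and we do not know whether $p\ge kd$ suffices. The pair $(k,d)=(2,4)$ requires a higher order analysis. Finally, we have not extended Proposition 2 to affine subspaces or to $\alpha>0$.

## 6. Appendix: Proofs

Write $h_j=\bar h_j+c_j$, with $\bar h_j$ linear and $c_j\perp\bar h_j$. Let $\Pi_j$ project onto $\bar h_j$, and let $\bar H=\{\bar h_1,\dots,\bar h_k\}$. Repeated subspaces are allowed. Then $D_H=|x|^2-m_H$, where

$$m_H=\max_jG_j,\qquad G_j(x)=|\Pi_jx|^2+2\langle c_j,x\rangle-|c_j|^2 .$$

Put $m_*=m_{H^*}$. After rescaling, (2) amounts to

$$E(m_H-t)_+\le E(m_*-t)_+\tag{3}$$

for $X$ uniform on the sphere of radius $\sqrt p$ and all real $t$. Since $m_*\ge0$, it suffices to consider $t\ge0$.

We denote standard Gaussian measure by $\gamma$. Royen's inequality states that $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for symmetric convex sets. By integrating over level sets, it gives $\int\prod f_j\,d\gamma\ge\prod\int f_j\,d\gamma$ for even log-concave functions. We also use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

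### 6.1. Proof of Proposition 1(a)

Replace $h_1$ by a $d$-dimensional subspace $h'$ orthogonal to $h_1+\dots+h_k$, and call the result $H'$. All these subspaces lie in a copy of $\mathbb R^{p-2}$, and the projection of $X$ onto it is uniform in a ball. Use orthogonal coordinates $(y,y',z)$ there, with $y\in h_1$ and $y'\in h'$.

The constraints $|\Pi_jx|^2\le t$, $j\ge2$, define a symmetric convex set $L$ of pairs $(y,z)$. The volume of $\{z:(y,z)\in L,\ |z|^2\le b\}$ is even and log-concave in $y$. Its average $v(|y|,b)$ over the direction of $y$ is therefore nonincreasing in $|y|$.

Take $b=p-|y|^2-|y'|^2$. Exchanging $y$ and $y'$ shows that $P(m_H\le t)-P(m_{H'}\le t)$ is a positive multiple of

$$\int_{|y|^2\le t<|y'|^2}\{v(|y|,b)-v(|y'|,b)\}\,dy\,dy'\ \ge0 .$$

After $k$ such replacements the subspaces are mutually orthogonal. Hence $m_H$ is stochastically smaller than $m_*$, and (3) follows. □

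### 6.2. A comparison under the normal distribution

Let $a=d/2$, and let $F$ and $f$ be the distribution function and density of the Gamma$(a,1)$ law. For $u>0$ and $s\ge0$, put

$$\Gamma_s(u)=\min_{\vartheta\in\mathbb R}E\big[F(u+s+\xi)e^{-\vartheta\xi}\big],\qquad\xi\sim N(0,2s).$$

**Lemma 1.** *With $s_j=|c_j|^2/2$, we have $\gamma(m_H\le2u)\ge\prod_j\Gamma_{s_j}(u)$ for $u>0$.*

*Proof:* The set $K_j=\{G_j\le2u\}$ is convex. Let $v_j=\vartheta_jc_j$, where $\vartheta_j$ attains the minimum for $s_j$, and put $f_j=1_{K_j}e^{\langle v_j,x\rangle}/\Gamma_{s_j}(u)$. Then $f_j$ is log-concave and $f_j\,d\gamma$ is a probability measure. Its mean vanishes along $c_j$ by minimality, and orthogonally to $c_j$ by symmetry.

Define $Z((f_j),w)=\int e^{\langle w,x\rangle}\prod f_j\,d\gamma$ and

$$\mathcal Tf_j(x)=\int f_j\Big(\frac{x+y}{\sqrt2}\Big)f_j\Big(\frac{x-y}{\sqrt2}\Big)d\gamma(y).$$

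The function $\mathcal Tf_j$ is log-concave, and the integrand is even and log-concave in $y$. Royen's inequality in $y$ gives $Z((f_j),w)^2\ge Z((\mathcal Tf_j),\sqrt2w)$. By iteration,

$$Z((f_j),w)^{2^n}\ge e^{-2^{n/2}|w|}\int_{|x|\le1}\prod_j\mathcal T^nf_j\,d\gamma .$$

The measure $\mathcal T^nf_j\,d\gamma$ is the law of a normalized sum of $2^n$ i.i.d. centred vectors with bounded density and finite covariance. By the local limit theorem, the last integral has a positive limit. Taking $2^n$-th roots gives $Z((f_j),w)\ge1$. Now choose $w=-\sum v_j$. □

In Lemmas 2 and 3 we assume $d\ge3$. Put

$$q=f/F,\qquad\eta=-q',\qquad M(u)=\sum_{j\ge0}\mu_ju^j,\qquad\mu_j=\prod_{i=1}^j(a+i)^{-1}.$$

Then $q=a/(uM)$ decreases from $\infty$ to $0$, so it can serve as a variable. Subscripts $q$ denote derivatives with respect to it. From $f'/f=(a-1)/u-1$ we obtain

$$q-\eta=\frac{(a-1)q}{u}-q^2=q^2\{(1-1/a)M-1\}.\tag{4}$$

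Define $w=q-\eta+q^2/a=(1-1/a)q^2(M-1)$, and put $\delta=w/q$ and $\delta_0=(a-1)/(a+1)$.

**Lemma 2.** *The function $w$ is convex in $q$, $\delta$ is nondecreasing in $q$, and $0<\delta\le w_q\le\min(2\delta,\delta_0)$.*

*Proof:* With $Z=uM$, differentiation gives

$$w_{qq}=2(1-1/a)\big\{M^3(Z'+uZ''/2)/Z'^3-1\big\}.$$

Let $J_1,J_2,J_3$ be independent with $P(J_i=j)=\mu_ju^j/M$, and put $W_{il}=\mu_{J_i+J_l}/(\mu_{J_i}\mu_{J_l})$.

The increments $-\log(a+1+j)$ of $\log\mu_j$ are decreasing and convex in $j$. The first property makes each $W_{il}$ nonincreasing in the $J$'s. The second gives $\mu_{i+j+l}\mu_i\mu_j\mu_l\ge\mu_{i+j}\mu_{i+l}\mu_{j+l}$. Nonincreasing functions of independent variables are positively correlated (Harris's inequality), so

$$\frac{Z'+uZ''/2}{M^3}=E\frac{\mu_{J_1+J_2+J_3}}{\mu_{J_1}\mu_{J_2}\mu_{J_3}}\ge E(W_{12}W_{13}W_{23})\ge(EW_{12})^3=\Big(\frac{Z'}{M^2}\Big)^3 .$$

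Thus $w$ is convex.

Next, $\delta=(a-1)(M-1)/(uM)\le\delta_0$, because $\mu_{j+1}\le\mu_j/(a+1)$. So $0<w\le\delta_0q$, and convexity shows that $\delta$ is nondecreasing with $\delta\le w_q\le\delta_0$. Finally, $w/q^2$ decreases in $q$, which gives $w_q\le2\delta$. □

Let $\nu=0$ if $d\ge4$ and $\nu=1/12$ if $d=3$. Define

$$\psi=q-\eta-\nu q^2,\qquad\kappa(s)=1-e^{-s}.$$

By (4) and Lemma 2, $\psi(u)$ changes sign once, from negative to positive. It is bounded above and tends to $0$ as $u\to\infty$.

**Lemma 3.** *For all $u>0$ and $s\ge0$, we have $\Gamma_s(u)\ge F(u)\{1+\kappa(s)\psi(u)\}$.*

*Proof:* We show that $\log\Gamma_s$ solves a parabolic equation, and then use a comparison argument.

*The equation.* For $s>0$ let $\Lambda(x,s)=\log EF(x+\xi)$. It is concave in $x$ and satisfies $\Lambda_s=\Lambda_{xx}+\Lambda_x^2$. Moreover,

$$y(u,s):=\log\Gamma_s(u)=\min_\vartheta\{s\vartheta^2+\Lambda(u+s-2s\vartheta,s)\}.$$

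The second derivative in $\vartheta$ is $2s(1+2s\Lambda_{xx})$, which is a positive variance. Hence $y$ is smooth. At the minimizer,

$$\vartheta=\Lambda_x=y_u,\qquad y_s=y_u+\Lambda_{xx},\qquad y_{uu}=\frac{\Lambda_{xx}}{1+2s\Lambda_{xx}}.$$

Therefore

$$y_s=y_u-\frac{\zeta}{1+2s\zeta},\qquad\zeta:=-y_{uu}\ge0 .\tag{5}$$

*A touching point.* If the lemma fails, then for some $\epsilon,s_0>0$ the ratio

$$e^{-\epsilon(1+s)}F(u-\epsilon)\{1+\kappa(s)\psi(u-\epsilon)\}_+\big/\,\Gamma_s(u)$$

exceeds $1$ somewhere in $\{u>\epsilon,\ 0<s\le s_0\}$. By the symmetry of $\xi$, we have $\Gamma_s(u)\ge F(u-b)P(|\xi|\le b)$ for every $b>0$. So the ratio is uniformly below $1$ as $s\to0$, as $u\to\epsilon$ and as $u\to\infty$. It therefore attains its maximum.

Let $z=\log\{F(1+\kappa\psi)\}$, evaluated at $u-\epsilon$. At the maximum, $z_u=y_u$, $z_{uu}\le y_{uu}$ and $z_s>y_s$. Put $N=z_u-z_s$. By (5) and $\kappa\le s$, every number $\hat\zeta\ge-z_{uu}$ is nonnegative and satisfies

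$$\hat\zeta-N>2\kappa N\hat\zeta.\tag{6}$$

We show that (6) is impossible. Set

$$B=1/a+\nu,\quad R=-\psi=Bq^2-w,\quad S=R_q,\quad e=\nu q^2,\quad\tau=\frac{\kappa}{1-\kappa R}>0 .$$

The constants satisfy $B+\delta_0+\nu\delta_0^2/2\le1$. The definitions and Lemma 2 give

$$q+R=\eta+e,\qquad\eta\ge(1-\delta)q,\qquad2R/q\le S\le2Bq-\delta,\qquad R_{qq}\le2B .$$

Using $q'=-\eta$ and $\kappa'=1-\kappa$, we find

$$N=\eta+e+\tau(\eta S+R^2-R),$$

$$-z_{uu}\le\zeta_1:=\eta+\tau\{\eta S(1+S-2\nu q)+2B\eta^2\}+\tau^2\eta^2S^2,$$

$$\zeta_1-N=-e+\tau(\eta S^2-2\nu q\eta S+2B\eta^2-R^2+R)+\tau^2\eta^2S^2 .$$

When $R\le0$ we have $\tau\le\kappa<1$. To contradict (6) it is then enough to show that $N>0$ and $\zeta_1-N\le2\tau N^2$.

*Case 1: $S<0$.* Put $x=-S\le\delta_0$. Then $-R\ge qx/2\ge(\eta-R)x/2$, so

$$-R\ge\frac{\eta x}{2-x}\ge\eta\max(x^2,\ x/2+x^2/4).$$

This gives $N\ge\eta(1-x/2+x^2/4)$. Since $-e+2\nu q\tau\eta x\le\nu\tau^2\eta^2x^2$,

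$$\zeta_1-N\le\tau\eta^2\{2B+(1+\nu)x^2\}\le\tau\eta^2(2-2x+x^2)\le2\tau N^2 .$$

*Case 2: $S\ge0$ and $R\le0$.* Here $N\ge\eta\ge Bq$ and $S\le Bq\le\delta\le1-B$. Hence $S^2\le(1-B)\eta$, and

$$\zeta_1-N\le\tau\eta^2(1+B+S^2)\le2\tau N^2 .$$

*Case 3: $R>0$.* We have $\eta\ge q/2$, because $\eta=q+R$ if $d\ge4$ and $\delta\le1/5$ if $d=3$. Thus $\eta S\ge R$. Put

$$\eta_1=q+R,\qquad Y=\eta S+\eta S^2+2B\eta^2,\qquad A=\eta S^2+2B\eta^2-R^2+R\le Y .$$

Take $\hat\zeta=\eta+\tau Y+\tau^2\eta^2S^2\ge\zeta_1$. Then $\hat\zeta-N=-e+\tau A+\tau^2\eta^2S^2$ and $N\ge\eta_1+\tau R^2$. Expanding, and dropping nonnegative terms,

$$2\tau N\hat\zeta-(1+\tau R)(\hat\zeta-N)\ge e-\tau Q_1+\tau^2Q_2,\tag{7}$$

where

$$Q_1=A-eR-2\eta\eta_1,\qquad Q_2=(\eta_1+q)(\eta S+2B\eta^2)+q\eta S^2+2\eta R^2 .$$

Since $\kappa=\tau/(1+\tau R)$, (6) says that the left side of (7) is negative. We show that the right side is not. Note that $S^2\le(2Bq-\delta)^2=4BR+\delta^2$.

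If $d\ge4$, then $e=0$, $B\le1/2$ and $\eta=q+R$. Therefore

$$Q_1\le-(\eta-R)^2+\delta^2\eta+R\le-q^2+\delta q+2R\le0 .$$

If $d=3$, then $R>0$ means $M<13/4$. The first four terms of the series give $M(3)>13/4$. So $u<3$, and $\delta\ge\{1-1/M(3)\}/6\ge1/9$. Write $R=q\sigma$ and $\eta=q\beta$. Then

$$q=\tfrac43(\sigma+\delta),\qquad\tfrac89(1+\sigma)\le\beta\le1+\tfrac89\sigma,\qquad S\ge2\sigma .$$

Consequently

$$\frac{Q_1}{q^2}\le\beta\big(\sigma+\tfrac32\beta-2\big)-\sigma^2-\frac{q\sigma}{12}+\frac{\delta^2\beta+\sigma}{q}\le0.3+2\sigma+\sigma^2 .$$

Here we used that the first term increases with $\beta$, that $q/12\ge\sigma/9$, and that the last fraction is at most $\frac{26}{25}\cdot\frac34$. On the other hand,

$$\frac{4eQ_2}{q^4}\ge\frac{8(1+\sigma)}{27}\Big[2\sigma(2+3\sigma)+\tfrac43\big(\sigma+\tfrac19\big)\big\{\tfrac43(1+\sigma)(2+\sigma)+2\sigma^2\big\}\Big].$$

The right side is at least $0.11+2.5\sigma+5.9\sigma^2+4.8\sigma^3+1.3\sigma^4$, which exceeds $(0.3+2\sigma+\sigma^2)^2$ coefficient by coefficient. Hence $Q_1\le2\sqrt{eQ_2}$, and the right side of (7) is nonnegative. □

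For every $d\ge1$, put $A_k=\int_0^\infty F^{k-2}f^2\,du\in(0,\infty]$.

**Lemma 4.** *(a) For supercritical pairs, $\int_u^\infty F^k\psi>0$ for all $u\ge0$.*

*(b) For subcritical pairs, $k^2A_k>1$.*

*Proof:* If $d\le2$, then $f\ge1-F$, so $A_k\ge1/\{k(k-1)\}$.

Let $d\ge3$ and $I_k=\int F^{k-1}(a-1)u^{-1}f\,du$. Integration by parts and (4) give

$$\int F^k(q-\eta)=\frac1k-kA_k=I_k-A_k=\frac{k^2I_k-1}{k(k-1)} .\tag{8}$$

Both $q-\eta$ and $\psi$ change sign once, from negative to positive. So if the integral of either against $F^k$ is nonnegative, it is positive for all larger $k$. For the same reason, (a) only needs checking at $u=0$.

By Plancherel's theorem, $A_2=(2\pi)^{-1}\int(1+x^2)^{-a}dx$. This equals $1/4$ for $d=4$ and is smaller for $d>4$. That settles $d\ge4$.

For $d=3$, by (8), it remains to show that $I_5<1/25$ and $I_6>13/438$. Put $b=2/\pi$, $r(x)=\sqrt b\,e^{-x^2/2}$ and $v(x)=\int_0^xr$. Then $I_k=\int_0^\infty(v-xr)^{k-1}r\,dx$. Expanding and integrating by parts with $r'=-xr$,

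$$I_5=\frac15-4\int v^2r^3+\frac{21}{50}\int r^5,\qquad I_6=\frac16-\frac{20}3\int v^3r^3+\frac{21}{10}\int vr^5-\frac{13b^3}{270}.$$

We have $\int r^5=b^2/\sqrt5$. Replacing $v(x)$ by $v(tx)$ and differentiating in $t$ gives

$$\int vr^5=\frac{b^3\arctan(1/\sqrt5)}{\sqrt5},\qquad\int v^2r^3=\frac{b^2\arcsin(1/4)}{\sqrt3},\qquad\int v^3r^3=2\sqrt3\,b^3J,$$

where

$$J=\int_0^{1/\sqrt5}\frac{z\arctan z}{(1-z^2)\sqrt{1-2z^2}}\,dz .$$

Thus $I_5=0.0396\ldots<1/25$.

The integrand of $J$ is $\sum_nb_nz^{2n+2}$, with $b_0,\dots,b_3=1,\frac53,\frac{91}{30},\frac{1069}{210}$ and $b_4<9$. Also $b_n\le2^n$ for all $n$, since the coefficients of $\arctan z/\{z(1-z^2)\}$ lie in $[0,1]$. Termwise integration gives $J<0.03797$. Hence $I_6>0.0298>13/438$. □

From here to the end of Section 6.3, $(k,d)$ is supercritical. Put

$$\varepsilon^2=\sum_j|c_j|^2,\qquad\theta^2=\sum_{i<j}\operatorname{tr}\Pi_i\Pi_j,\qquad\Delta_\gamma(H,t)=\int\{(m_*-t)_+-(m_H-t)_+\}\,d\gamma .$$

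At each $u$ the numbers $\kappa(s_j)\psi(u)$ have a common sign. So Lemmas 1 and 3 give $\gamma(m_H\le2u)\ge F^k\{1+\psi\sum_j\kappa(s_j)\}$. Integrating and using Lemma 4, for every $T$ there is $c>0$ such that

$$\Delta_\gamma(H,t)\ge2\sum_j\kappa(s_j)\int_{t/2}^\infty F^k\psi\ \ge\ c\min(1,\varepsilon^2),\qquad0\le t\le T.\tag{9}$$

### 6.3. Proof of Proposition 1(b)

The two sides of (3) are separately invariant under rotations. We may therefore place both $H$ and $H^*$ in $\mathbb R^\ell$, where $\ell=k(d+1)$. The projection of $X$ onto $\mathbb R^\ell$ has density $\omega_p(|x|^2)$, where

$$\omega_p(s)=C_p(1-s/p)_+^{(p-\ell-2)/2},\qquad C_p\to(2\pi)^{-\ell/2}.$$

For large $p$,

$$\omega_p(s+s')\le\omega_p(s)e^{-2s'/5}\qquad(s,s'\ge0).\tag{10}$$

Let $\Delta_p(H,t)$ be the right side of (3) minus the left. Constants $c,C>0$ below do not depend on $p$, $H$ or $t$. Write $G=(G_j)_j$ and $\bar G=(|\Pi_jx|^2)_j$.

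**Lemma 5.** *Let $\theta\le1/10$ and $\varepsilon\le1$. Let $\Phi(g)$, for $g\in\mathbb R^k$, be either $(\max_jg_j-t)_+$ or*

$$\Omega(g)=\sum_j(g_j-t)_+-(\max_jg_j-t)_+ .$$

*If $\omega$ is an even function on $\mathbb R^\ell$ with $|\omega(x)|\le Le^{-|x|^2/20}$, then*

$$\Big|\int\{\Phi(G)-\Phi(\bar G)\}\,\omega\,dx\Big|\le CL\varepsilon^2 .$$

*Proof:* The function $\Phi$ is Lipschitz, and it is affine on each cell cut out by the hyperplanes $g_i=g_j$ and $g_i=t$. The linear term $\nabla\Phi(\bar G)\cdot(G-\bar G)$ is an odd function of $x$ plus $O(\varepsilon^2)$.

The remainder is at most $C\varepsilon(1+|x|)$. It vanishes unless $\bar G$ lies within $C\varepsilon(1+|x|)$ of one of the hyperplanes. Use as variables the coordinates $y_j\in\mathbb R^d$ of the $\Pi_jx$, together with the component $z$ of $x$ orthogonal to all $\bar h_j$. This change of variables is uniformly nondegenerate, and

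$$e^{-|x|^2/20}\le e^{-|x|^2/40}\,e^{-(|y|^2+|z|^2)/50}.$$

Under the last factor, the $|y_j|^2$ are independent with bounded densities. So the shell $n-1\le|x|<n$ contributes at most $CL\varepsilon^2n^2e^{-(n-1)^2/40}$. Sum over $n$. □

**Step 1: one subspace.** The component of $X$ orthogonal to $\bar h_j$ has density proportional to $(p-|z|^2)_+^{a-1}$. For $0<r<p$, the event $G_j>r$ says that this component lies in the ball of squared radius $p-r$ around $c_j$. Differentiating with respect to the centre of the ball gives

$$\frac{\partial P(G_j>r)}{\partial|c_j|}=2f_p(r)\,E\Big[Z\Big(1-\frac{|c_j|^2+2|c_j|Z}{r}\Big)_+^{a-1}\Big].$$

Here $f_p$ is the density of $|\Pi_jX|^2$, and $Z$ is one coordinate of a uniform point on the sphere of radius $\sqrt{p-r}$ in $\mathbb R^{p-d}$.

Pairing $Z$ with $-Z$ shows that the derivative is nonpositive. Hence

$$\Delta^{(j)}:=E(\bar G_j-t)_+-E(G_j-t)_+\ge0 .$$

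Now let $10\le t<p/2$, $t\le r\le t+1$ and $|c_j|\le1$. Then $f_p(r)\ge c\,\omega_p(t)$ and $P(1/4\le|Z|\le1)\ge c$. So the derivative is at most $-c\,\omega_p(t)|c_j|/t$. Integrating, and using monotonicity for $|c_j|>1$,

$$\sum_j\Delta^{(j)}\ge c\,t^{-1}\omega_p(t)\min(1,\varepsilon^2),\qquad10\le t<p/2.\tag{11}$$

**Step 2: large thresholds.** Let $G^*$ be the vector $G$ for $H^*$. Then

$$\Delta_p(H,t)=\sum_j\Delta^{(j)}+E\Omega(G)-E\Omega(G^*).\tag{12}$$

The function $\Omega$ is nonnegative, and it vanishes unless two coordinates exceed $t$. In particular, $\Omega(G^*)$ vanishes unless $|x|^2>2t$. This proves (3) for $t\ge p/2$.

Let $T\le t<p/2$, with $T$ a large constant, and suppose that $\Delta_p(H,t)<0$. By (10), $E\Omega(G^*)\le Ct^C\omega_p(2t)$. Then (10)–(12) force $\varepsilon\le1$ once $T$ is large.

We claim that also $\theta\le1/10$. Otherwise $\|\Pi_i\Pi_j\|\ge b:=1/(10k\sqrt d)$ for some $i\ne j$. The unit vector $v$ bisecting the smallest angle between $\bar h_i$ and $\bar h_j$ then satisfies $|\Pi_iv|^2,|\Pi_jv|^2\ge(1+b)/2$. For large $T$, on the unit ball around $\sqrt{(2-b)t}\,v$ we have $G_i,G_j\ge t+1$ and $|x|^2\le(2-b/2)t$. Therefore

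$$E\Omega(G)\ge c\,e^{bt/5}\omega_p(2t)>E\Omega(G^*),$$

which contradicts $\Delta_p(H,t)<0$.

Since $\theta\le1/10$, we have $|\Pi_ix|^2+|\Pi_jx|^2\le1.1|x|^2$ for $i\ne j$. So, for large $T$, both $\Omega(G)$ and $\Omega(\bar G)$ vanish when $|x|^2<3t/2$. Apply Lemma 5 to $\omega_p(|x|^2)1\{|x|^2\ge3t/2\}$, for which (10) allows $L=\omega_p(t)e^{-t/8}$. Part (a) gives $E\Omega(\bar G)\ge E\Omega(G^*)$. With (11) and (12),

$$\Delta_p(H,t)\ge\varepsilon^2\omega_p(t)\,(c/t-Ce^{-t/8})\ge0$$

for large $T$, a contradiction. We fix such a $T$. It does not depend on $p$.

**Step 3: bounded thresholds.** Let $0\le t\le T$; constants may now depend on $T$. Put $\omega(s)=\omega_p(s)-(2\pi)^{-\ell/2}e^{-s/2}$. Then

$$|\omega|+|\omega'|+|\omega''|\le L_pe^{-s/3},\qquad L_p\to0 .$$

As $(m_H-t)_+\le|x|^2$, it follows that $|\Delta_p-\Delta_\gamma|\le CL_p$ uniformly.

Suppose that $\Delta_p(H_p,t_p)<0$ along a sequence $p\to\infty$. Then (9) gives $\varepsilon\to0$. Any limit point $(H,t)$ therefore consists of linear subspaces and has $\Delta_\gamma(H,t)=0$. Equality in Royen's inequality requires the two sets to depend on orthogonal subspaces (Nakamura and Tsuji 2025, Theorem 1.1). So the subspaces in $H$ are mutually orthogonal, and $\theta\to0$ as well.

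For small $\theta$, use the variables $(y,z)$ of Lemma 5. Let $I+K$ be the Gram matrix of orthonormal bases of the $\bar h_j$. Its blocks satisfy $K_{jj}=0$ and $\sum_{i<j}\|K_{ij}\|_F^2=\theta^2$. The integral of $(m_{\bar H}-t)_+\,\omega(|x|^2)$ equals

$$\det(I+K)^{-1/2}\int(\max_j|y_j|^2-t)_+\ \omega\big(y'(I+K)^{-1}y+|z|^2\big)\,dy\,dz .$$

Its second derivatives in $K$ are $O(L_p)$. Its gradient vanishes at $K=0$, by invariance under the sign changes $y_j\to-y_j$. Together with Lemma 5, this yields

$$|\Delta_p(H,t)-\Delta_\gamma(H,t)|\le CL_p(\theta^2+\varepsilon^2).\tag{13}$$

Next, expand the $N(0,I+K)$ density to second order in $K$. The second order term is $\frac12(\sum_{i<j}\nabla_i'K_{ij}\nabla_j)^2$ applied to the standard normal density. Average over separate orthogonal transformations of the $y_j$. With independent $\chi_j\sim\chi^2_d$, this gives

$$\Delta_\gamma(\bar H,t)=-\frac{\theta^2}{2d^2}E\big[(\max_j\chi_j-t)_+(\chi_1-d)(\chi_2-d)\big]+O(\theta^3).$$

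The expectation equals

$$-\int_t^\infty\big\{E(\chi_1-d)1_{\chi_1\le r}\big\}^2F(r/2)^{k-2}\,dr\le-c .$$

By Lemma 5, then, $\Delta_\gamma(H,t)\ge c\theta^2-C\varepsilon^2$. A convex combination with (9) gives $\Delta_\gamma(H,t)\ge c(\theta^2+\varepsilon^2)$. Now (13) shows that $\Delta_p(H_p,t_p)\ge0$ for large $p$, a contradiction. □

### 6.4. Proof of Theorem 1

In both parts of the theorem, every competitor $H$ satisfies (2). Let $\rho=\rho_{H^*}>0$.

On the sphere of radius $R$, each level set $A=\{g(R,d(x,H^*))>y\}$ lies between $\{D_*<r\}$ and $\{D_*\le r\}$ for some $r\ge0$. With $b=\min(\rho,r)$, inequality (2) gives

$$\begin{aligned}\int_A\min(D_H,\rho)\,d\sigma_R&\ge\int_A\min(D_H,b)\,d\sigma_R\ge\int\min(D_H,b)\,d\sigma_R-b\,\sigma_R(A^c)\\&\ge\int\min(D_*,b)\,d\sigma_R-b\,\sigma_R(A^c)=\int_A\min(D_*,\rho)\,d\sigma_R .\end{aligned}\tag{14}$$

Integrating over $y$ and $R$ gives $E\min(D_H,\rho)\ge E\min(D_*,\rho)$. By (1), or directly if $\alpha=0$, we obtain $V_\alpha(H)\ge V_\alpha(H^*)$.

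If equality holds, then (14) is an equality for almost all $(R,y)$. When $0<r<\rho$, its first step forces $D_H\le r$ on the part of the sphere where $D_*<r$. Under sharp grouping, this happens with arbitrarily small $r$ for a set of radii of positive measure. So $D_H$ vanishes on a subset of each $h_j^*$ with positive $d$-dimensional measure. Each $h_j^*$ must then belong to $H$, and $H=H^*$. □

### 6.5. Proof of Theorem 2

Take a unit vector $v$ orthogonal to all the $h_j^*$. Form $H_\varepsilon$ by moving $h_1^*$ by $\varepsilon v$ and $h_2^*$ by $-\varepsilon v$. For independent Gamma$(a,1)$ variables $U_j$, put

$$\Psi(x,s)=E\max(U_1+x-s,\ U_2-x-s,\ U_3,\dots,U_k).$$

Then $\int m_{H_\varepsilon}\,d\gamma=2E\Psi(\varepsilon Z,\varepsilon^2/2)$ with $Z\sim N(0,1)$. Also $\Psi(0,s)=\Psi(0,0)-2s/k+o(s)$.

The function $\Psi$ is even and convex in $x$. Its second derivative in $x$ is $\sum_{i<j}(e_i-e_j)^2A_{ij}(x,s)$, where $e=(1,-1,0,\dots,0)$. Here $A_{ij}$ is the integral of the product of the densities of entries $i$ and $j$ and the distribution functions of the others. By Fatou's lemma, $\liminf A_{ij}\ge A_k$ as $(x,s)\to0$. Since $\sum_{i<j}(e_i-e_j)^2=2k$, a second use of Fatou's lemma gives

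$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\int(m_{H_\varepsilon}-m_*)\,d\gamma\ge2(kA_k-1/k).$$

This is positive by Lemma 4(b). Fix $H=H_\varepsilon$ with $\int D_H\,d\gamma<\int D_*\,d\gamma$.

Now let $P_n=(1-\alpha)\gamma+\alpha N(0,n^2I)$. For any fixed set of subspaces, the second component gives vanishing mass to strips of fixed width. So, by (1), its trimmed variation under $P_n$ tends to its untrimmed variation under $\gamma$. Hence $V_\alpha(H)<V_\alpha(H^*)$ under $P_n$ for large $n$.

Finally, multiply the density of $P_n$ by $e^{-bD_*}$ and normalize. The result is sharply grouped for every $b>0$. The strict inequality persists for small $b$, by (1) and dominated convergence. □

### 6.6. Proof of Proposition 2

Take $\sigma=1$. Let the columns of $U_j$ be an orthonormal basis of $h_j$, and put $A_{ij}=U_j'\Pi_i^*U_j$. Then $\sum_iA_{ij}\le I$.

By Royen's inequality, the mean of $m_H$ under the $i$th component is at most

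$$E\max_j\xi_j'(I+\lambda A_{ij})\xi_j=E\max_j|\xi_j|^2(1+\lambda a_{ij}),$$

with independent $\xi_j\sim N(0,I_d)$. For fixed $i$, the variables $a_{ij}=\xi_j'A_{ij}\xi_j/|\xi_j|^2\in[0,1]$ are independent of one another and of the norms. Their means are $\operatorname{tr}A_{ij}/d$.

By convexity, replacing them with independent Bernoulli variables of the same means cannot lower the expectation. If $N_i$ is the sum of these Bernoulli variables, the bound becomes $E\Theta(N_i)$, where

$$\Theta(n)=2\int_0^\infty\big\{1-F(u)^{k-n}F(u/(1+\lambda))^n\big\}\,du .$$

This function is increasing and strictly concave, and $\sum_iEN_i\le k$. Jensen's inequality gives $Em_H\le\Theta(1)=Em_*$.

Equality requires $N_i=1$ almost surely for every $i$. Then for each $i$ there is a $j$ with $\operatorname{tr}A_{ij}=d$, that is, $h_j=h_i^*$. □

## References

Al-Ghattas, O. and Gamarnik, D. (2026) The Gaussian Rogers–Shephard–Spingarn inequality. arXiv:2612.45918.

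Bryant, P. and Williamson, J. A. (1978) Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65, 273–281.

Croux, C., García-Escudero, L. A., Gordaliza, A., Ruwet, C. and San Martín, R. (2017) Robust principal component analysis based on trimming around affine subspaces. *Statist. Sinica*, 27, 1437–1459.

Das Gupta, S., Eaton, M. L., Olkin, I., Perlman, M., Savage, L. J. and Sobel, M. (1972) Inequalities on the probability content of convex regions for elliptically contoured distributions. *Proc. 6th Berkeley Symp.*, 2, 241–265.

García-Escudero, L. A., Gordaliza, A., San Martín, R., Van Aelst, S. and Zamar, R. (2009) Robust linear clustering. *J. R. Statist. Soc. B*, 71, 301–318.

Lerman, G. and Zhang, T.
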